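\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PTAS}{\textsf{PTAS}}
\newcommand{\EI}{{\normalfont\textsc{EI}}}
\newcommand{\TVD}{{\normalfont\textsc{TVD}}}
\newcommand{\defproblem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Task:} #3\end{minipage}}\par\medskip}

\title{Eliminating Majority Illusions in Planar Graphs\\ by Gluing Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A member of a social network is under \emph{majority illusion} if most of its neighbours hold the opinion that is in the minority overall. Fioravantes et al.\ gave a \PTAS{} for removing all illusions from a planar network by changing as few opinions as possible. We give a short proof of this theorem from textbook facts about plane graphs. Baker's layering is kept, but tree decompositions and the recurrences over them are replaced by one operation, which glues two regions of a triangulation, and one exchange inequality.

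Like the original argument, this gives ratio $1+\eps$ in time $n^{\Oh(1/\eps)}$, for $0<\eps\le1$. The same inequality tolerates rounding, which lowers the time to $(2/\eps)^{\Oh(1/\eps)}\cdot n$. Both results also hold for total vector domination in planar graphs, with arbitrary demands.
\end{abstract}

\section{Introduction}

People judge how popular an opinion is by looking at their contacts, so a few well-connected agents can make a minority view appear dominant. Lerman et al.~\cite{LYW} called this effect the \emph{majority illusion}. Grandi et al.~\cite{Grandi} studied how to remove it by editing edges. Fioravantes, Lahiri, Lauerbach, Sabater, Sieper and Wolf~\cite{F} asked instead for the fewest changes of opinion that leave nobody under illusion. This is the \textsc{Eliminating Illusion} problem (\EI{} for short).

They proved that \EI{} is \textsf{NP}-hard on planar graphs, and their paper culminates in an approximation scheme for this class, stated with ratio $1+\eps$ and time $\Oh(n^{1/\eps})$~\cite[Theorem~6]{F}. That theorem is our subject. Its proof cuts the graph into slabs following Baker~\cite{Baker} and invokes the treewidth bound for $k$-outerplanar graphs. It solves each slab by a dynamic programme on a nice tree decomposition, with separate rules for four types of node. It then compares the result with an optimum layer by layer where the slabs overlap. The time obtained in this way is $n^{\Oh(1/\eps)}$. Jana and Roy~\cite{JR} follow the same proof for directed networks.

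\paragraph*{Related problems and techniques.}
As shown in~\cite{F}, \EI{} is closely tied to \textsc{Total Vector Domination} (\TVD{} for short)~\cite{CMV}, which Ishii et al.~\cite{IOU} solved exactly on graphs of bounded branchwidth. Lampis~\cite{Lampis} made dynamic programmes of this kind faster by rounding their counters. Chu and Lin~\cite{CL} charged the rounding error to the solution size for capacitated vertex cover, and treated non-total vector domination by another method. Lampis and Vasilakis~\cite{LV} combined the former result with layering to approximate planar capacitated vertex cover in time $(1/\eps)^{\Oh(1/\eps)}n^{\Oh(1)}$.

\paragraph*{Our Contribution.}
Section~\ref{sec:ptas} proves the theorem with the time $n^{\Oh(1/\eps)}$ of the original argument. We triangulate a slab and glue its triangles together, keeping one cheapest partial solution for each behaviour on the boundary of a region. This is still dynamic programming, but there is no recurrence to verify: correctness is a single exchange argument (Lemma~\ref{lem:exchange}). No theorem about treewidth or outerplanarity is used, and the ratio follows from one sum over the slabs.

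Section~\ref{sec:linear} is needed only to meet the bound $\Oh(n^{1/\eps})$ literally. Using the same exchange argument, it obtains time linear in $n$ for each fixed $\eps$.

Several ingredients are borrowed. Overlapping slabs with no demands on their outer layers appear in~\cite{KC,F}. Decomposing a plane graph along the dual of a shallow spanning tree is classical~\cite{RS,Eppstein}, and the boundary information we keep is essentially that of the tables in~\cite{IOU,F}. Our regions and their merging in rounds come from Frederickson's topology trees~\cite{Fred}. Pruning lists by rounded values goes back to approximation schemes for knapsack~\cite{IK}, and we use it in the spirit of~\cite{Lampis,CL,LV}.

\section{Preliminaries}

Graphs $G=(V,E)$ are simple and have $n$ vertices. We write $N(v)$ for the set of neighbours of $v$, $d(v)$ for its degree, and $x^+$ for $\max\{x,0\}$. Running times refer to the usual word RAM. Given a labelling $V\to\{0,1\}$, a vertex is \emph{under illusion} if more than half of its neighbours have label~$1$.

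\defproblem{Eliminating Illusion}
{A graph $G=(V,E)$ and a labelling $f\colon V\to\{0,1\}$ whose majority label is $0$.}
{Change as few labels as possible so that no vertex is under illusion.}

\paragraph*{Plane graphs.}
We use only the following standard facts. Contracting edges preserves planarity. A planar graph has at most $3n$ edges and a vertex of degree at most $5$. If $n\ge3$, then in linear time it can be embedded and extended by new edges to a plane triangulation~\cite{HT,Read}, which has $2n-4$ faces. Finally, if $T$ is a spanning tree of a connected plane graph, then the duals of the edges outside $T$ form a spanning tree of the dual graph.

\section{Connection to total vector domination}\label{sec:tvd}

We treat both problems at once. An \emph{instance} $(G,R,\mu)$ consists of a graph, a set $R\subseteq V$, and integer \emph{demands} $0\le\mu(v)\le|N(v)\cap R|$. A \emph{solution} is a set $X\subseteq R$ with $|N(v)\cap X|\ge\mu(v)$ for all $v$, and $\OPT$ is the least size of a solution.

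\TVD{} is the case $R=V$. In \EI{} it never helps to change a $0$ into a $1$, and a vertex $v$ may keep at most $\lfloor d(v)/2\rfloor$ neighbours labelled $1$. So \EI{} is the case
\[
R=f^{-1}(1),\qquad \mu(v)=\bigl(|N(v)\cap R|-\lfloor d(v)/2\rfloor\bigr)^+ ,
\]
where $X$ is the set of relabelled vertices.

It is convenient to pay for unmet demand instead of forbidding it. For $X\subseteq R$ and $U\subseteq V$, let
\[
\Phi_U(X)=|X\cap U|+\sum_{v\in U}\bigl(\mu(v)-|N(v)\cap X|\bigr)^+,\qquad \Phi=\Phi_V .
\]
A solution $X$ has $\Phi(X)=|X|$. Conversely, any $X\subseteq R$ extends in linear time to a solution of size at most $\Phi(X)$: visit the vertices in turn, and add as many neighbours from $R$ as each one still lacks. Thus $\min\Phi=\OPT$, and it suffices to minimise $\Phi$, exactly or approximately.

\section{A \PTAS{} for planar graphs}\label{sec:ptas}

We first solve the problem when the planar graph $G$ comes with a rooted spanning tree $T$ of depth at most $r$, where $r\ge2$. We may assume that $n\ge3$. Extend $G$ to a plane triangulation. The new edges serve only to define faces, and $N(v)$ always refers to $G$. The duals of the edges outside $T$ form a tree $D$ on the faces, of maximum degree at most $3$.

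A \emph{region} is a set $C$ of faces that is connected in $D$ and is left by at most three edges of $D$. Let $V(C)$ be the set of vertices on its faces. Those that also lie on a face outside $C$ form the \emph{boundary} $\partial C$, and the others form the \emph{interior} $C^\circ$. A vertex of $C^\circ$ has all its neighbours in $V(C)$, and lies in no region disjoint from $C$.

\begin{lemma}\label{lem:boundary}
Every region $C$ has at most $b:=6r+1$ boundary vertices.
\end{lemma}
\begin{proof}
A vertex $v\in\partial C$ is an end of an edge $e$ that lies between a face in $C$ and a face outside $C$. The path of $D$ joining these faces uses an edge leaving $C$, say the dual of $xy$. No other edge of $D$ crosses the cycle of $T+xy$. Hence the two faces are on opposite sides of this cycle, and $e$ lies on it. So $v$ is on the path of $T$ from $x$ or from $y$ to the root. There are at most three choices of $xy$, giving at most six paths, each with at most $r$ vertices besides the root.
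\end{proof}

For $X\subseteq R$ and $v\in\partial C$, define the \emph{count} $c_C(v,X)=|N(v)\cap X\cap C^\circ|$. The \emph{signature} of $X$ in $C$ consists of the set $X\cap\partial C$ and these counts.

We maintain a partition of the faces into regions, and for each region $C$ a list $L(C)$ of subsets of $R\cap V(C)$. Initially each face is a region, and its list contains all such subsets, of which there are at most $8$. The only operation is the following.

\begin{algorithm}[ht]
\caption{Gluing two regions}\label{alg:glue}
\KwIn{regions $C_1,C_2$ of the partition whose union $C$ is a region}
Form all \emph{candidates} $Y_1\cup Y_2$, where $Y_1\in L(C_1)$ and $Y_2\in L(C_2)$ agree on $V(C_1)\cap V(C_2)$\;
For each signature in $C$ that occurs, put into $L(C)$ one candidate with this signature that minimises $\Phi_{C^\circ}$\;
Replace $C_1$ and $C_2$ by $C$\;
\end{algorithm}

Say that $X\subseteq R$ \emph{fits} if $X\cap V(C)\in L(C)$ for every region $C$ of the current partition. Initially every set fits. When a single region remains, its boundary is empty, so its list holds just one set. This set is the \emph{output}, and no other set fits.

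\begin{lemma}\label{lem:exchange}
Suppose that $X$ fits just before a gluing forms $C$. Then some $X'$ fits just afterwards, agrees with $X$ outside $C^\circ$, has the same signature in $C$ as $X$, and satisfies
\begin{equation}\label{eq:exchange}
\Phi(X')\le\Phi(X)+\sum_{v\in\partial C}\bigl(c_C(v,X)-c_C(v,X')\bigr)^+ .
\end{equation}
\end{lemma}
\begin{proof}
The set $X\cap V(C)$ is a candidate. Let $Y$ be the member of $L(C)$ with the same signature, and put $X'=(X\setminus V(C))\cup Y$. As $X$ and $Y$ agree on $\partial C$, the sets $X$ and $X'$ differ only in $C^\circ$, which meets no other region. Hence $X'$ fits.

The signature and $\Phi_{C^\circ}$ depend only on the part of a set in $V(C)$. So $X'$ has the signature of $X$, and $\Phi_{C^\circ}(X')\le\Phi_{C^\circ}(X)$ by the choice of $Y$. A vertex $v\in\partial C$ has a net loss of $c_C(v,X)-c_C(v,X')$ chosen neighbours, so its contribution to $\Phi$ rises by at most the positive part of this number. A vertex outside $V(C)$ has no neighbour in $C^\circ$, so its contribution is unchanged.
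\end{proof}

\begin{theorem}\label{thm:exact}
A planar instance given with a spanning tree of depth at most $r$, where $r\ge2$, can be solved optimally in time $n^{\Oh(r)}$.
\end{theorem}
\begin{proof}
Contracting the current regions in $D$ gives a tree of maximum degree at most $3$. A leaf of this tree and its neighbour together form a region, so we can keep gluing until one region remains. There are fewer than $2n$ gluings, and each list has at most $(2n)^b$ members by Lemma~\ref{lem:boundary}. This gives the running time.

Start with an optimal solution and apply Lemma~\ref{lem:exchange} at every gluing. Equal signatures have equal counts, so the sum in~\eqref{eq:exchange} vanishes. We end with a set that fits, hence is the output, and has $\Phi\le\OPT$.
\end{proof}

Baker's layering reduces arbitrary planar instances to shallow ones.

\begin{lemma}\label{lem:layers}
Given a planar instance and an integer $k\ge1$, one can build in time $\Oh(kn)$ a family of planar instances with spanning trees of depth at most $k+2$, having at most $n$ vertices each and $\Oh(kn)$ in total. From $\alpha$-approximate solutions to them one obtains, in time $\Oh(kn)$, a solution of size at most $\alpha(1+2/k)\OPT$.
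\end{lemma}
\begin{proof}
Components can be treated separately, so let $G$ be connected. Let $V_0,\dots,V_h$ be the layers of a breadth-first search from one vertex, and let $V_j=\emptyset$ for all other $j$. For $-k<j\le h$, define a \emph{window} and a \emph{slab} by
\[
W_j=V_j\cup\dots\cup V_{j+k-1},\qquad S_j=V_{j-1}\cup W_j\cup V_{j+k}.
\]
Let $G_j$ be $G[S_j]$, with one new vertex joined to all of $V_{j-1}$ if $j\ge2$. This graph is planar, because the new vertex arises by contracting the connected set $V_0\cup\dots\cup V_{j-2}$. A breadth-first tree of $G_j$ from the new vertex, or from $V_0$ if $j\le1$, has depth at most $k+2$. The $j$th instance consists of $G_j$, the set $R\cap S_j$, and the demands $\mu$ on $W_j$ and $0$ elsewhere. Each vertex lies in at most $k+2$ slabs, which gives the bounds on size and time.

Let $X^*$ be an optimal solution for $G$. All neighbours of $W_j$ lie in $S_j$, so $X^*\cap S_j$ solves the $j$th instance. Its approximate solution $A_j$ therefore has size at most $\alpha|X^*\cap S_j|$. For each residue $i$ modulo $k$, the windows $W_j$ with $j\equiv i$ cover $V$, so $A^i=\bigcup_{j\equiv i}A_j$ is a solution for $G$. Since
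\[
\sum_{i=0}^{k-1}|A^i|\le\alpha\sum_j|X^*\cap S_j|\le\alpha(k+2)\OPT,
\]
the smallest $A^i$ is as required.
\end{proof}

\begin{theorem}\label{thm:ptas}
For $0<\eps\le1$, \EI{} and \TVD{} on planar graphs can be approximated within a factor $1+\eps$ in time $n^{\Oh(1/\eps)}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:layers} with $k=\lceil2/\eps\rceil$, and solve its instances by Theorem~\ref{thm:exact}.
\end{proof}

\section{Linear time}\label{sec:linear}

So far the sum in~\eqref{eq:exchange} has been zero. Allowing it to be small makes the lists much shorter.

\begin{theorem}\label{thm:rounded}
A planar instance given with a spanning tree of depth at most $r$, where $r\ge2$, can be approximated within a factor $1+1/r$ in time $r^{\Oh(r)}\cdot n$.
\end{theorem}
\begin{proof}
We change the order of the gluings and round the counts.

\smallskip\noindent\textbf{Order.}
We glue in rounds $j=1,2,\dots$ until one region remains. Suppose that contracting the current regions in $D$ leaves a tree with $m\ge2$ nodes. Call an edge of this tree \emph{good} if it has an end of degree at most $2$. A good edge meets at most three other edges, so its two ends together form a region. In one round we glue along a maximal matching of good edges, found greedily in time $\Oh(m)$.

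At least half of the nodes have degree at most $2$. Hence there are at least $m/4$ good edges, and the matching has at least $m/16$. After round $j$ there are thus at most $2n(15/16)^j$ regions, each with at most $2^j$ faces.

\smallskip\noindent\textbf{Rounding.}
In round $j$, let $p=\lceil\log_2(4brj^2)\rceil$. In the signature, keep only the $p+1$ leading binary digits of each count and set its other digits to zero. If two counts $c,c'$ round to the same value, then $c-c'\le2^{-p}c$. Counts in this round are below $2^{j+2}$, so they have at most $(j+2)2^{p+1}=\Oh(r^2j^3)$ rounded values. By Lemma~\ref{lem:boundary}, every list present in round $j$ has $(rj)^{\Oh(r)}$ members.

\smallskip\noindent\textbf{Ratio.}
Lemma~\ref{lem:exchange} still holds, since its proof needs only that the signature of $X$ is determined by $X\cap V(C)$ and determines $X\cap\partial C$. Start with an optimal solution and apply the lemma at every gluing. As $c_C(v,X)\le|X\cap C^\circ|$, the sum in~\eqref{eq:exchange} for a gluing in round $j$ is at most
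\[
b\,2^{-p}\,|X\cap C^\circ|\le\frac{|X\cap C^\circ|}{4rj^2}.
\]
The exchanges of one round take place in disjoint interiors, and $|X|\le\Phi(X)$. So round $j$ multiplies $\Phi(X)$ by at most $1+1/(4rj^2)$. Since $\sum_j j^{-2}<2$, the output has
\[
\Phi\le e^{1/(2r)}\,\OPT\le(1+1/r)\,\OPT .
\]

\smallskip\noindent\textbf{Time.}
Orient $G$ with outdegrees at most $5$ by repeatedly removing a vertex of degree at most $5$. Adjacency can then be tested in constant time. For each vertex of $\partial C$, keep the number of its faces that lie in $C$. These numbers add under gluing and identify the new boundary.

We do not write out the sets. For $Y\in L(C)$ we store $Y\cap\partial C$, the exact counts, the value $\Phi_{C^\circ}(Y)$, and pointers to the two sets $Y_1,Y_2$ that produced it. To compute this record for a candidate $Y$, note that $V(C)$ is the disjoint union of $C_1^\circ$, $C_2^\circ$ and $B=\partial C_1\cup\partial C_2$, and that $\partial C\subseteq B$. For $v\in B$, the number of neighbours of $v$ in $Y\cap C_i^\circ$ is stored with $Y_i$ if $v\in\partial C_i$, and is zero otherwise. Its neighbours in $Y\cap B$ are found by adjacency tests. In time $\Oh(b^2)$ this gives the new counts and
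\[
\Phi_{C^\circ}(Y)=\Phi_{C_1^\circ}(Y_1)+\Phi_{C_2^\circ}(Y_2)+\Phi_{B\setminus\partial C}(Y).
\]

A gluing in round $j$ therefore takes time $(rj)^s$, for some $s=\Oh(r)$ independent of $j$. Since $j^s\le(32s)^se^{j/32}$, all gluings together take time at most
\[
\sum_{j\ge1}2n\,(15/16)^j(rj)^s\le2n\,(32rs)^s\sum_{j\ge1}e^{-j/32}=r^{\Oh(r)}\cdot n .
\]
Finally, we recover the output by following the pointers and extend it to a solution as in Section~\ref{sec:tvd}, both in linear time.
\end{proof}

\begin{theorem}\label{thm:linear}
For $0<\eps\le1$, \EI{} and \TVD{} on planar graphs can be approximated within a factor $1+\eps$ in time $(2/\eps)^{\Oh(1/\eps)}\cdot n$. For each fixed such $\eps$, this is $\Oh(n)$ and hence $\Oh(n^{1/\eps})$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:layers} with $k=\lceil3/\eps\rceil$, and use Theorem~\ref{thm:rounded} with $r=k+2$ on its instances. The ratio is $\frac{k+3}{k+2}\cdot\frac{k+2}{k}=1+\frac3k\le1+\eps$, and the time is $r^{\Oh(r)}\cdot kn$.
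\end{proof}

For $\eps>1$, running the algorithm with $\eps=1$ takes linear time. No algorithm attains the sublinear bound $\Oh(n^{1/\eps})$ in this range, because the answer can have linear size: on disjoint three-vertex paths labelled $0,1,0$, every middle vertex must be relabelled.

\section{Conclusion}

The planar approximation scheme of~\cite{F} follows from a bound on the boundary of a region, one exchange inequality, and an average over slabs. With rounded counts, the same argument gives linear time for every fixed accuracy. The proof bypasses the algorithm of~\cite{F} for general graphs of bounded treewidth, and we have not reproved that algorithm or the other results of that paper.

\begin{thebibliography}{99}

\bibitem{Baker} B.~S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41(1):153--180, 1994.

\bibitem{CL} H.~Chu and B.~Lin. FPT approximation using treewidth: capacitated vertex cover, target set selection and vector dominating set. \emph{ISAAC}, 2023. arXiv:2312.11944.

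\bibitem{CMV} F.~Cicalese, M.~Milani\v{c} and U.~Vaccaro. On the approximability and exact algorithms for vector domination and related problems in graphs. \emph{Discrete Appl. Math.} 161, 2013. arXiv:1012.1529.

\bibitem{Eppstein} D.~Eppstein. Subgraph isomorphism in planar graphs and related problems. \emph{J. Graph Algorithms Appl.} 3(3), 1999.

\bibitem{F} F.~Fioravantes, A.~Lahiri, A.~Lauerbach, L.~Sabater, M.~D. Sieper and S.~Wolf. Eliminating majority illusions. \emph{AAMAS}, 2025. arXiv:2502.14353.

\bibitem{Fred} G.~N. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees. \emph{SIAM J. Comput.} 26(2), 1997.

\bibitem{Grandi} U.~Grandi, L.~Kanesh, G.~Lisowski, M.~S. Ramanujan and P.~Turrini. Identifying and eliminating majority illusion in social networks. \emph{AAAI}, 2023.

\bibitem{HT} J.~Hopcroft and R.~Tarjan. Efficient planarity testing. \emph{J. ACM} 21(4), 1974.

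\bibitem{IK} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM} 22(4), 1975.

\bibitem{IOU} T.~Ishii, H.~Ono and Y.~Uno. (Total) vector domination for graphs with bounded branchwidth. \emph{Discrete Appl. Math.} 207, 2016. arXiv:1306.5041.

\bibitem{JR} S.~Jana and S.~Roy. Complexity of eliminating (majority) illusion in directed networks. arXiv:2604.02395, 2026.

\bibitem{KC} M.-J. Kao and H.-L. Chen. Approximation algorithms for the capacitated domination problem. arXiv:1004.2839, 2010.

\bibitem{Lampis} M.~Lampis. Parameterized approximation schemes using graph widths. \emph{ICALP}, 2014. arXiv:1311.2466.

\bibitem{LV} M.~Lampis and M.~Vasilakis. Parameterized capacitated vertex cover revisited. arXiv:2604.18746, 2026.

\bibitem{LYW} K.~Lerman, X.~Yan and X.-Z. Wu. The ``majority illusion'' in social networks. \emph{PLoS ONE} 11(2), 2016.

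\bibitem{Read} R.~C. Read. A new method for drawing a planar graph given the cyclic order of the edges at each vertex. \emph{Congr. Numer.} 56, 1987.

\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. III. Planar tree-width. \emph{J. Combin. Theory Ser. B} 36(1), 1984.

\end{thebibliography}

\end{document}
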